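# Detection of Non-Separable Vectors by the Perceptron Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Roychowdhury, Siu and Kailath divided every training set into separable and non-separable vectors, and proved that the perceptron eventually stops using the separable ones for updates. They proposed to recognize the non-separable ones by their continued use. We ask how long one must wait for a non-separable vector to be used. For $m$ vectors in the unit ball, we give the answer in terms of the margin $\gamma$ of a subset that contradicts the given vector.

If the data are presented in passes, the wait can be infinite. There is an open family of sets of four vectors in the plane in which ***a non-separable vector is permanently learned***, from every initial weight and however the passes are shuffled. Under independent sampling the proposal is correct, but the worst-case mean wait is $m^{\Theta(m/\gamma^2)}$. For small $\gamma$, the best order chosen without seeing the data needs $2^{\Theta(m)}/\gamma^2$ steps. Finally, we show that one counter per vector reduces the mean wait to $O(m^2/\gamma)$ and allows both classes to be recovered.

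## 1 Introduction

When a training set is not linearly separable, the blame need not fall on all of its vectors. Roychowdhury, Siu and Kailath [14] call a vector *non-separable* if it takes part in a non-negative linear combination equal to zero, and *separable* otherwise. In linear programming this division is known as the Goldman–Tucker partition [6].

Section 6 of [14] proposes to find the partition by watching the perceptron. Vectors that cease to cause updates are declared separable, and the others are declared non-separable. Half of this proposal is proved there: a separable vector causes finitely many updates. The other half, that a non-separable vector keeps causing updates, is asserted without proof. It is plausible, since a hyperplane that classifies such a vector correctly must misclassify another one. However, the resulting updates may be cancelled by the rest of the training set before they affect the given vector.

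Later work on the non-separable case has bounded the length of the weight vector [1, 3, 8] and the total number of mistakes (see [10]). These upper bounds do not say whether any particular vector is used. The partition also governs gradient descent for logistic regression [9], and it can be computed by methods that alternate simple updates with rescalings of the space [4, 13]. We know of no earlier general lower bound on the rate at which the perceptron uses an individual non-separable vector.

In this paper we determine:

1. whether the proposal of [14] is correct, for presentation in passes and for independent sampling;
2. the worst-case waiting time under independent sampling, and under the best order chosen in advance, up to constant factors in the exponents;
3. a change in the test step that gives every non-separable vector its largest possible frequency of use, up to a factor $O(m^2)$.

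Section 2 contains the definitions and the known results that we need, and Section 3 summarizes our results. Section 4 treats presentation in passes, together with the dual learning problem of [14]. Sections 5 and 6 treat independent sampling and arbitrary orders. Section 7 presents the modified algorithm, and Section 8 has some closing comments.

## 2 Definitions and Background

A training set is a list $S=(X_1,\dots,X_m)$ of nonzero vectors in $\mathbb R^d$, with repetitions allowed. Labels and the threshold are absorbed into the vectors. Thus a subset is *linearly separable* if some $w$ has positive inner product with all of its members. Its *margin* is the largest $\gamma$ for which some unit vector makes all these inner products at least $\gamma$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

**Remark 1** Scaling the vectors and the initial weight by a common positive factor does not change which updates occur. In all statements we assume that $\|X_i\|\le1$.

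An *order* is a sequence $\sigma(1),\sigma(2),\dots$ of indices. The perceptron learning algorithm is as follows.

> START: Choose $w=w_0$.
>
> TEST: At step $t$, present $X_{\sigma(t)}$. If $w\cdot X_{\sigma(t)}\le0$, perform ADD. Go to the next step.
>
> ADD: Replace $w$ by $w+X_{\sigma(t)}$.

Let $w_t$ be the weight after $t$ steps. A vector is *used* when it is added. It is *recurrent* if it is used infinitely often, and *learned* if its inner product with $w_t$ is positive for all large $t$. A step that presents $X$ satisfies

$$\|w_{t+1}\|^2\le\|w_t\|^2+1-2(w_t\cdot X)^-.\tag{1}$$

**Definition 1** The vector $X_i$ is *non-separable* if $\sum_jq_jX_j=0$ for some $q\ge0$ with $q_i>0$. Otherwise it is *separable*.

We shall use three known facts.

- **Convergence** [11]. From any initial weight, the perceptron makes finitely many updates on a linearly separable set.
- **Boundedness** [2]. There is a constant $N_S$ such that $\|w_t\|\le\|w_0\|+N_S$ for every order and every $t$.
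- **Structure** [14, Theorems 2 and 6]. If there are separable vectors, then there are a unit vector $w^*$ and a number $\gamma_0>0$ such that $w^*\cdot X_j\ge\gamma_0$ for separable $X_j$ and $w^*\cdot X_j=0$ for non-separable $X_j$. No separable vector is recurrent.

The following quantity measures how plainly the training set contradicts a given vector.

**Definition 2** A *witness* for a non-separable vector $X_i$ is a linearly separable subset $J$ such that $-X_i$ is a non-negative combination of members of $J$. The *witness margin* $\gamma_i$ is the largest margin of a witness.

A witness exists, because Carathéodory's theorem expresses $-X_i$ as a non-negative combination of linearly independent members of $S$. Every $w$ that separates a witness has $w\cdot X_i<0$.

**Problem 1** Must a non-separable vector $X_i$ be recurrent? If so, how long can one wait for it to be used, in terms of $m$ and $\gamma_i$?

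## 3 Summary of Results

An order is *$\tau$-fair* if every $\tau$ consecutive steps present all the vectors. A *pass* presents each vector once, so any succession of passes is $(2m-1)$-fair. For fair orders the answer to Problem 1 is negative.

**Theorem 1** For all $\tau\ge m\ge4$ there is a non-empty open family of training sets of $m$ vectors in $\mathbb R^2$ with the following properties. Every vector is non-separable. For every initial weight and every $\tau$-fair order, the vectors $X_4,\dots,X_m$ are learned.

In Section 4.1 we show that running a second perceptron on the dual problem, as suggested in [14], does not remove the difficulty.

The table gives the worst case over training sets and vectors with $\gamma_i\ge\gamma$. The ranges of the parameters are stated in the theorems. None of the bounds depends on $d$.

| Algorithm and order | Quantity | Worst case | Theorem |
|---|---|---|---|
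| Perceptron, passes | mean time between uses | infinite | 1 |
| Perceptron, independent sampling | mean time between uses | $m^{\Theta(m/\gamma^2)}$ | 2, 3 |
| Perceptron, best order chosen in advance | time to first use | $2^{\Theta(m)}/\gamma^2$ | 4 |
| Perceptron with aging, passes | mean time between uses | at most $6m^2/\gamma$ | 5 |

Thus ***sampling with replacement always finds the partition in the limit, while sampling without replacement may never find it***. The price is that $1/\gamma^2$, which bounds the number of updates in the separable case, now appears in the exponent.

## 4 Behavior of the Perceptron Under Fair Orders

**Example 1** Present the numbers $1,1,-1$ cyclically, starting from $w_0=0$. The second is non-separable and is never used. This is an accident of timing: that number is not learned, and shuffling the passes would expose it. Theorem 1 concerns a failure that no shuffling can cure.

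Write $w=(u,v)$, and consider vectors of length less than $1$ of the form

$$X_1=(\alpha,\varepsilon),\qquad X_2=(-\beta,0),\qquad X_3=(\eta,-\delta),\qquad X_j=(\xi_j,\lambda_j)\quad(j\ge4),$$

where

$$\alpha,\beta,\lambda_j>\frac12,\qquad 0<\eta<\frac1{4\tau},\qquad 0<\varepsilon<\frac\eta2,\qquad 0<\delta<\min\Big(\eta^2,\frac{\varepsilon}{6\tau}\Big).\tag{2}$$

Only $X_3$ lowers $v$. We first show that it cannot do so for long without provoking a larger rise.

**Lemma 1** Under a $\tau$-fair order, consider an interval of steps, each of which begins with $|v|\le1$. Let $g$ be the total number of uses of $X_1,X_4,\dots,X_m$ in the interval. Then $X_3$ is used at most $3\tau(g+1)$ times, and the net change of $v$ is at least $(g-1)\varepsilon/2$.

**Proof:** When $|v|\le1$, condition (2) has two consequences. The vector $X_3$ can be used only if $u<\eta$, and $X_1$ is used whenever it is presented with $u\le-\eta$.

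Suppose first that $g=0$. Let $t_0$ be the first use of $X_3$ in the interval. From then to the end of the interval we have $u<2\eta$. Let $t_1$ be the first use of $X_2$ after $t_0$, or the end of the interval if there is none.

From $t_0$ until $t_1$, only $X_3$ changes $u$. It is used at most $\tau$ times before $X_1$ is next presented. If that presentation comes before $t_1$, it finds $u>-\eta$, since $X_1$ is not used. At most two more uses of $X_3$ are then possible up to $t_1$.

If $X_2$ is used at $t_1$, it leaves $u<2\eta-\frac12$. During the next $\tau$ steps, as long as they belong to the interval, we have $u<(\tau+2)\eta-\frac12\le-\eta$. A presentation of $X_1$ would now cause an update, so fewer than $\tau$ steps of the interval remain.

Hence $X_3$ is used at most $2\tau+2\le3\tau$ times, and $v$ falls by at most $3\tau\delta<\varepsilon/2$.

In general, the $g$ uses cut the interval into $g+1$ intervals of this kind, and each of these uses raises $v$ by at least $\varepsilon$. □

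**Proof of Theorem 1:** We have

$$\delta X_1+\frac{\delta\alpha+\varepsilon\eta}{\beta}X_2+\varepsilon X_3=0,$$

so the origin is interior to the triangle $X_1X_2X_3$. Every vector of $S$ is therefore non-separable. Let $\rho$ be the distance from the origin to the boundary of this triangle, and put $M=2\tau/\rho+2\tau$. In addition to (2), require that

$$|\xi_j|<\frac1{8M}\qquad(j\ge4).$$

These strict inequalities can be satisfied together. The sets that satisfy them after a rotation form an open family.

*The weight is eventually at most $M$ in length.* For any $w$, some vertex $X$ of the triangle has $w\cdot X\le-\rho\|w\|$. If $\|w\|\ge2\tau/\rho$, this vertex is presented within $\tau$ steps, and its inner product is then at most $-\tau$. By (1), these $\tau$ steps lower $\|w\|^2$ by at least $\tau$. Since $\tau$ steps move $w$ by at most $\tau$, we obtain $\|w_t\|\le M$ for all large $t$.

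We consider only such $t$. For $j\ge4$ we then have $w\cdot X_j<0$ if $v\le-\frac14$, and $w\cdot X_j>0$ if $v\ge\frac14$.

*The vector $X_3$ is recurrent.* The other vectors are separated by $(-s,1)$ for small $s>0$. If $X_3$ were used finitely often, all updates would cease, and by fairness the final weight would separate $S$.

*The coordinate $v$ exceeds $1$ at some time.* While $v\le-\frac14$, it gains at least $\frac12-\tau\delta>0$ in every $\tau$ steps. So at some time $v>-\frac14$. By Lemma 1, it then stays above $-\frac14-\varepsilon/2$ until it exceeds $1$. It cannot remain in $[-1,1]$ forever, because the recurrence of $X_3$ would force $g\to\infty$ in Lemma 1.

Once $v$ has exceeded $1$, every return to $[-1,1]$ occurs above $1-\delta$. Lemma 1 then keeps $v$ above $1-\delta-\varepsilon/2>\frac14$. Thus $X_4,\dots,X_m$ are learned. □

Any two of $X_1,X_2,X_3$ are linearly separable, so the recurrent vectors are exactly these three.

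**Example 2** After division by $5000$, the vectors

$$X_1=(4500,50),\quad X_2=(-4500,0),\quad X_3=(150,-1),\quad X_4=(0,4500)$$

satisfy all the conditions with $\tau=7$. Hence $X_4$ is learned under every succession of passes, although $150X_2+4500X_3+X_4=0$.

**Remark 2** It does not suffice to declare non-separable everything in the span of the recurrent vectors. Take $X_1,X_2,X_3$ as in (2), with third coordinate $0$, and let $X_4=(0,0.6,0.3)$ and $X_5=(0,0.6,-0.3)$. All five vectors are non-separable.

One of $X_4,X_5$ is used in any $\tau$ consecutive steps during which $v\le0$. So the preceding proof again gives $v>\frac14$ eventually. After that, these two vectors can be used only when the third weight exceeds $0.5$ in absolute value, and each use lowers that absolute value by $0.3$. Thus neither is recurrent, and neither lies in the span of the recurrent vectors.

### 4.1 The Dual Learning Problem

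Let $D$ have columns $X_1,\dots,X_m$, and let the rows of $D^*$ be a basis of the null space of $D$. The columns $Y_i$ of $D^*$ form the *dual* training set. The vector $Y_i$ is separable exactly when $X_i$ is non-separable [14, Theorem 7]. It is suggested in [14] that both perceptrons be run until their verdicts agree.

In Example 2 the dual set is linearly separable, whatever basis is chosen. The dual verdict is therefore correct, and the two limiting verdicts disagree. Both can also be wrong.

**Example 3** Let $D$ be the matrix of Example 2. Take the eight columns of $\operatorname{diag}(D,D^*)$ as the training set, with dual $\operatorname{diag}(D^*,D)$. The non-separable indices are $\{1,2,3,4\}$.

Each perceptron acts independently on the two blocks. For all initial weights and all successions of passes, the original perceptron eventually declares $\{1,2,3\}$ non-separable, while the dual one declares $\{1,2,3,4,8\}$ non-separable.

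## 5 Behavior of the Perceptron Under Independent Sampling

In this section the indices $\sigma(t)$ are independent and uniform. Let $n_i(t)$ be the number of uses of $X_i$ in the first $t$ steps.

**Theorem 2** For every training set, every initial weight and every non-separable $X_i$, almost surely

$$\liminf_{t\to\infty}\frac{n_i(t)}t\ge m^{-6m/\gamma_i^2}.$$

In particular, the recurrent vectors are almost surely exactly the non-separable ones.

The proof waits for a favorable finite sequence of presentations, an idea used in the analysis of the pocket algorithm [5]. The additional point is that a suitable sequence is often short, however large the weight may be.

**Proof:** Call a time $t$ *bad* if $w_t\cdot X_j<-m$ for some $j$, and *good* otherwise. At a bad time, such a vector is presented next with conditional probability at least $1/m$. By (1), at most $(\|w_0\|^2+t)/(2m)$ presentations of this kind occur in $t$ steps. The strong law for bounded martingale differences shows that, almost surely, at most $t/2+o(t)$ of the first $t$ times are bad.

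Let $J$ be a witness of margin $\gamma_i$, and let $w$ be the weight at a good time. Starting from $w$, keep presenting the first misclassified member of $J$, as long as there is one. Let $z_r$ be the sum of the first $r$ vectors used. The next one, $X$, satisfies $z_r\cdot X\le-w\cdot X\le m$. Hence

$$(r\gamma_i)^2\le\|z_r\|^2\le r(2m+1).$$

So $J$ is separated after at most $(2m+1)/\gamma_i^2$ steps, and presenting $X_i$ then causes an update.

Put $k=\lfloor(2m+1)/\gamma_i^2\rfloor+1\le3m/\gamma_i^2$. Let $I_t$ indicate that $X_i$ is used in one of the steps $t+1,\dots,t+k$. At good times the conditional expectation of $I_t$ is at least $m^{-k}$. Applying the same strong law in each residue class modulo $k$, we obtain

$$\sum_{s<t}I_s\ge m^{-k}t/2-o(t).$$

Each use is counted at most $k$ times. The lower frequency is therefore at least $m^{-k}/(2k)\ge m^{-2k}$. □

### 5.1 A Training Set That Attains the Bound

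Both the factor $m$ in the exponent and the base $m$ are necessary.

**Theorem 3** Let $m\ge100$ and $0<\gamma\le\frac12$. There is a training set of $m$ vectors in $\mathbb R^4$, with a non-separable vector $X_i$ satisfying $\gamma_i\ge\gamma$, such that from $w_0=0$, almost surely

$$\lim_{t\to\infty}\frac{n_i(t)}t\le m^{-m/(2048\gamma^2)}.$$

**Proof:** Put

$$\varepsilon=2\gamma,\qquad\delta=\gamma/m^2,\qquad Z=\delta^{-2},\qquad L=\lfloor m/64\rfloor\ge m/128.$$

We use the vectors in the table below. The weight always has the form $w=(u,\delta z,\varepsilon v,y)$ with integers $u,z,v,y$.

| Vector | Copies | Used if | Effect |
|---|---|---|---|
| $N_\pm=(\pm1,0,0,0)$ | $12L$ each | $\pm u\le0$ | $u\pm1$ |
| $P_\pm=(\pm1,\delta,0,0)$ | $12L$ each | $\pm u+z/Z\le0$ | $u\pm1,\ z+1$ |
| $H=(0,-L\delta,\varepsilon,0)$ | $m-48L-3$ | $\varepsilon^2v\le Lz/Z$ | $z-L,\ v+1$ |
| $C_\pm=(0,0,-\varepsilon,\pm1)$ | $1$ each | $\pm y\le\varepsilon^2v$ | $v-1,\ y\pm1$ |
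| $X=(0,0,\varepsilon,0)$ | $1$ | $v\le0$ | $v+1$ |

Halving these vectors puts them in the unit ball. Since $C_++C_-=-2X$, the pair $C_\pm$ is then a witness for $X$ of margin at least $\gamma$. We analyze the vectors before halving. There are at least $m/5$ copies of $H$.

The vectors $N_\pm$ keep $u$ moving, which allows $P_\pm$ to keep $z$ large. The many copies of $H$ then hold $v$ far above zero, against the two vectors $C_\pm$.

By the boundedness theorem, the weights form a finite Markov chain. Almost surely it enters a closed communicating class, with some stationary law $\pi$. The frequency of use of $X$ is then $\pi(v\le0)/m$. We bound this quantity in three steps.

*Step 1: We always have $v\ge-3/\varepsilon^2$.* The inequality $|y|\le\varepsilon^2v^++2$ holds initially, and only a use of $C_\pm$ could destroy it. If such a use increases $|y|$, then $|y|\le\varepsilon^2v$ beforehand, so the inequality holds afterwards. Otherwise its left side falls by $1$, and its right side falls by at most $\varepsilon^2\le1$.

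Consequently, a use of $C_\pm$ with $v<0$ requires $\varepsilon^2|v|\le|y|\le2$. Thus $v\ge-2/\varepsilon^2-1\ge-3/\varepsilon^2$.

*Step 2: A drift estimate.* We use an exponential moment in the manner of [7]. Let

$$Q=z+Lv+\tfrac13\mathbf 1_{\{u\ne0\}},\qquad Q_0=Z-3L/\varepsilon^2\ge\tfrac78Z.$$

A use of $H$ does not change $Q$, and a use of $X$ increases it. A use of $P_\pm$ increases it by at least $\frac23$, and a use of $C_\pm$ lowers it by $L$. Every increment $\Delta$ of $Q$ satisfies $|\Delta|\le2L\le m/32$.

Suppose that $Q\le Q_0$. By Step 1, $z\le Z$. If $u\ne0$, then at least one of $P_\pm$ and exactly one of $N_\pm$ is misclassified, so

$$\mathbb E(\Delta\mid w)\ge\frac{12L}m\cdot\frac23-\frac{12L}m\cdot\frac13-\frac{2L}m=\frac{2L}m\ge\frac1{64}.$$

If $u=0$, then both $N_\pm$ are misclassified and each raises $Q$ by $\frac13$, so the same bound holds.

Let $\lambda=8/m^2$ and $W=e^{\lambda(Q_0-Q)}$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get

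$$\mathbb E(e^{-\lambda\Delta}\mid w)\le1-\frac{\lambda}{128}\qquad\text{when }Q\le Q_0.$$

When $Q>Q_0$, the next value of $W$ is at most $e^{2L\lambda}\le2$. Stationarity gives $\mathbb E_\pi W\le(1-\lambda/128)\mathbb E_\pi W+2$, and hence $\mathbb E_\pi W\le32m^2$. By Markov's inequality,

$$\theta:=\pi\big(Q<\tfrac34Z\big)\le32m^2e^{-\lambda Z/8}=32m^2e^{-m^2/\gamma^2}\le m^{-m/\gamma^2}.$$

*Step 3: Crossings of the levels of $v$.* Put $A=L/(2\varepsilon^2)\ge m/(1024\gamma^2)$. If $Q\ge\frac34Z$ and $v\le A$, then

$$z\ge\tfrac34Z-LA-\tfrac13\ge\tfrac12Z,$$

so $H$ is misclassified. From such a state, $v$ increases with probability at least $1/5$. From any state, it decreases with probability at most $2/m$.

Since $v$ moves in unit steps, the stationary probabilities of the transitions $j\to j+1$ and $j+1\to j$ are equal. Let $F_k=\pi(v\le k)$. Summing over $j\le k$ gives

$$\frac15(F_k-\theta)\le\frac2mF_{k+1}\qquad(0\le k\le A).$$

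We iterate from $k=0$ to $\lfloor A\rfloor$ and use $10/m\le m^{-1/2}$. This yields

$$F_0\le2\theta+(10/m)^A\le3m^{-m/(2048\gamma^2)}.$$

Division by $m$ completes the proof. □

**Remark 3**

1. If $1/\gamma$ is an integer, this training set is a multiple of an integer one with entries at most $m^2/\gamma$ in absolute value. For fixed $m$, the mean wait is thus doubly exponential in the number of digits.
2. Take $\gamma=\frac12$ and delete the fourth coordinate, so that $C_\pm=-X$. Then $v\ge-1$ always, and Steps 2 and 3 are unchanged. So a vector ***whose own negative is in the training set*** may be used only once in $m^{m/512}$ steps.

## 6 The Best Order Chosen in Advance

We now ask whether a better order could avoid exponential delays. An order is *oblivious* if it is a possibly random sequence whose law depends only on $m$ and $\gamma$.

Let $T(m,\gamma)$ be the least $T$ for which some oblivious order has the following property. For every training set of $m$ vectors, every $w_0$ with $\|w_0\|\le1/\gamma$, and every non-separable $X_i$ with $\gamma_i\ge\gamma$, the vector $X_i$ is used within $T$ steps with probability at least $\frac12$. Nonzero initial weights are allowed because an update at $w=0$ says nothing about the vector presented.

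**Theorem 4** Let $m\ge4$, $0<\gamma\le1/(2m^2)$ and $n=\lfloor(m-1)/3\rfloor$. Then

$$\frac{\binom{2n}n}{576\,n^4\gamma^2}\le T(m,\gamma)\le\frac{10\,m^24^m}{\gamma^2}.$$

**Proof:** *Upper bound.* Let $k=\lceil9m2^m/\gamma^2\rceil$. For each non-empty set of indices in turn, make $k$ passes over that set. This takes at most $T=m2^mk\le10m^24^m/\gamma^2$ steps. By (1), the weight has length at most $1/\gamma+\sqrt T$ throughout.

Let $J$ be a witness for $X_i$ of margin at least $\gamma$, and consider the passes over $J\cup\{X_i\}$. This set is not linearly separable, so each pass contains an update. If $X_i$ were not used, these passes would move the weight by at least $k\gamma$. This is impossible, because $\sqrt T\le k\gamma/3$ and $2/\gamma<k\gamma/3$.

*Lower bound.* Put $\varepsilon=2\gamma$, $\eta=3n^2\varepsilon\le\frac13$ and $h=1/(2\eta)$. Write $w=(u,v,y)$ with $y\in\mathbb R^n$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and let $\bar e$ be their average. Take

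$$P_\pm=(\pm1,\eta,0),\qquad C_j=(0,-\varepsilon,e_j-\bar e)\quad(1\le j\le n),\qquad X=(0,1,0).$$

We include $X$ and each $C_j$ once, and fill the other positions with at least $n$ copies of each of $P_\pm$. Start from $w_0=(\frac12,h,0)$. After halving, the vectors lie in the unit ball, $\|w_0\|\le1/\gamma$, and the $C_j$ form a witness for $X$ of margin at least $\gamma$.

The vector $X$ cannot be used before $v\le0$, so consider the run until this first happens. Throughout it, $u=\pm\frac12$. Exactly one of $P_\pm$ is misclassified when $0<v\le h$, and neither is when $v>h$. Hence $v\le h+\eta$ and $\varepsilon v\le1$.

The coordinates of $y$ sum to zero, and $C_j$ is used only if $y_j\le\varepsilon v$. Therefore $-2(n-1)\le y_j\le2$ for all $j$. Each use of $C_l$ with $l\ne j$ lowers $y_j$ by $1/n$. It follows that an interval in which $C_j$ is not presented contains at most $2n^2$ uses of $C_1,\dots,C_n$.

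Cut the order into successive *rounds*, each ending as soon as it has presented all of $C_1,\dots,C_n$. In any round, complete or not, these vectors lower $v$ by at most $(2n^2+1)\varepsilon\le\eta$ in total. Call a complete round *bad* if it presents no copy of $P_+$ or no copy of $P_-$.

In a complete round that is not bad, either one of $P_\pm$ is used, or $v>h$ at some moment. In both cases $\min(v,h-\eta)$ is at least as large at the end of the round as at its beginning. A bad round lowers this quantity by at most $\eta$. So when $b$ bad rounds have been completed, $v\ge h-(b+2)\eta$. Reaching $v\le0$ therefore requires

$$b\ge\frac1{2\eta^2}-2\ge\frac1{4\eta^2}.$$

Now fix the first $T$ terms of the order, and assign the vectors to the indices by a uniformly random permutation. For each $t\le T$, list the indices by their first appearance from step $t$ on, putting those that do not appear at the end. A bad round can start at $t$ only if, in this list, all the $C_j$ precede all copies of $P_+$, or all the $C_j$ precede all copies of $P_-$. This has probability at most $2/\binom{2n}n$.

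By Markov's inequality, $X$ is used within $T$ steps with probability at most $8\eta^2T/\binom{2n}n$. The same bound holds on averaging over a random order, and hence for at least one fixed assignment. Since $\eta=6n^2\gamma$, the lower bound follows. □

## 7 A Perceptron With Aging

We next change the test instead of the order: the longer a vector goes unused, the larger the inner product that is demanded of it. Thresholds that grow with the total number of updates have been used to obtain large margins on separable data [12]. Here each vector has its own threshold, which is reset when that vector is used.

The data are presented in passes $p=1,2,\dots$, each in an arbitrary order.

> START: Set $w=0$ and $\ell_1=\dots=\ell_m=0$.
>
> TEST: When $X_i$ is presented in pass $p$, perform ADD if $w\cdot X_i\le p-\ell_i$.
>
> ADD: Replace $w$ by $w+X_i$, and set $\ell_i=p$.

For a non-separable $X_i$, define

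$$\kappa_i=\min\Big\{\sum_jq_j:\ q\ge0,\ \sum_jq_jX_j=-X_i\Big\}.$$

Expressing $-X_i$ through a witness of margin $\gamma_i$, and taking the inner product with its separating unit vector, shows that $\kappa_i\le1/\gamma_i$.

**Theorem 5** Let $n_i$ be the number of uses of $X_i$ in the first $T$ passes.

1. The sum of $n_i$ over the separable vectors is at most $\sqrt{3mT}/\gamma_0$.
2. Every non-separable vector satisfies $n_i\ge\dfrac{T+1}{5m\kappa_i+1}-1$.

**Proof:** Let $s_j(p)$ be the value of $w\cdot X_j$ when $X_j$ is presented in pass $p$. An update at this presentation changes $\|w\|^2$ by at most

$$2s_j(p)+1\le3(p-\ell_j)-2s_j(p)^-.$$

Every presentation with $s_j(p)<0$ causes an update. For each $j$, the values of $p-\ell_j$ at its updates sum to at most $T$. Hence after $T$ passes,

$$\|w\|^2+2\sum_{p,j}s_j(p)^-\le3mT.\tag{3}$$

Part 1 follows by taking the inner product of $w$ with $w^*$.

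For part 2, let $q$ attain $\kappa_i$. The weight moves by at most $m$ within a pass, so

$$s_i(p)^+\le\sum_jq_j\big(s_j(p)^-+m\big).$$

Summing over $p$ and applying (3), we obtain

$$\sum_{p\le T}s_i(p)^+\le\tfrac52m\kappa_iT.\tag{4}$$

The passes in which $X_i$ is used cut $[0,T+1]$ into $n_i+1$ gaps, whose lengths $g_r$ sum to $T+1$. Inside a gap of length $g$, the successive values of $s_i(p)$ exceed $1,2,\dots,g-1$. By the Cauchy–Schwarz inequality,

$$\sum_{p\le T}s_i(p)^+\ge\sum_r\frac{g_r(g_r-1)}2\ge\frac{T+1}2\Big(\frac{T+1}{n_i+1}-1\Big).$$

Comparison with (4) proves part 2. □

The partition can now be read from the counts, without knowing any margin and without computing a null space:

> After $T$ passes, declare $X_i$ non-separable if $n_i>T^{3/4}$, and separable otherwise.

Let $\kappa=\max_i\kappa_i$. By Theorem 5, all these verdicts are correct for every

$$T>\max\big\{9m^2/\gamma_0^4,\ 16(5m\kappa+1)^4\big\},$$

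where the term belonging to an empty class is omitted.

**Remark 4** The rate in part 2 is optimal up to a factor $5m^2$, for all vectors at once. Consider any rule that adds each vector at most once per pass and keeps $\|w\|=o(T)$. Every limit point $q$ of $(n_1,\dots,n_m)/(mT)$ satisfies $q\ge0$, $\sum_jq_j\le1$ and $\sum_jq_jX_j=0$. The definition of $\kappa_i$ gives $q_i\le1/(1+\kappa_i)$. Hence $n_i\le mT/(1+\kappa_i)+o(T)$.

## 8 Concluding Remarks

We have shown that the perceptron treats the two classes of [14] very differently. It abandons the separable vectors under every order, but whether it keeps using the non-separable ones depends on how they are presented. Fair orders can hide such vectors permanently. Independent sampling always exposes them, at a rate whose worst case we have determined. Every oblivious order can be delayed for a time exponential in $m$, whereas a simple aging rule has polynomial guarantees.

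Two questions remain open. Theorem 4 places the base of the exponential between $2^{2/3}$ and $4$, and we have not determined it. We also do not know whether a teacher who sees only which presentations cause updates, and who adapts the order to them, can make the unmodified perceptron use every non-separable vector in time polynomial in $m$ and $1/\gamma$.
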